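# Semiparametric Dynamic Portfolio Choice with Nearly as Many Conditioning Variables as Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio rules are often estimated from a number $J$ of predictors that is large relative to the sample size $T$. Chen, Li, Linton and Lu (2016) average $J$ univariate kernel rules with utility-maximising weights, and their normal limit for the weights requires $J=o(T^{1/5})$. We show that the same estimator is asymptotically linear, with error of order $\sqrt{J/T}$, whenever $J=o(T/\log^{12}T)$. We assume a fixed number of assets, bounded and geometrically $\alpha$-mixing data, a smooth and strongly concave utility, undersmoothing, optimal weights of bounded $\ell_1$ norm, and eigenvalue and fourth-moment bounds. Several of these conditions are stronger than theirs. If the variances do not degenerate, all but a vanishing fraction of the weights are then asymptotically normal, and so is the fitted portfolio outside a set of states of vanishing probability. Normality of *every* linear combination of the weights has a lower threshold. With one more derivative of the utility, a half-sample jackknife attains it for $J=o(\sqrt T/\log^{12}T)$, and no estimator attains it throughout our model class when $c\sqrt T\le J\le T$. We also correct the asymptotic variance of the weights.

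## 1 Introduction

The theory of portfolio choice, developed by Markowitz (1952) and Merton (1969) among others, takes the conditional law of returns as given. In applications that law has to be learned from conditioning variables. Brandt (1999) avoids a parametric model by solving kernel-weighted Euler equations, but multivariate smoothing can handle only a few variables. Chen, Li, Linton and Lu (2016), hereafter CLLL, therefore estimate one rule for each variable and average the $J$ rules with weights that maximise realised utility. Their method builds on the marginal regression averaging of Li, Linton and Lu (2015). Our references to the content of CLLL are to the version dated 15 September 2015.

The dimension restriction in this theory comes from estimating the weights. Theorem 4.2 of CLLL assumes

$$J^2\Big(h^2+\sqrt{\log T/(Th)}\Big)\to0, \tag{1.1}$$

which forces $J=o(T^{1/5})$ for every bandwidth $h$. Their limit theorems for the portfolio itself treat the weights as given. For regression, Chen, Li, Linton and Lu (2018) admit far more candidate variables, but they first reduce the dimension by screening and penalisation.

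More is known when the regressors are observed rather than estimated. He and Shao (2000) give linear representations for M-estimators of growing dimension. Lin et al. (2024) pass the square-root barrier by jackknifing. For linear projections with independent data, Chang and Kuchibhotla (2026) obtain normality up to dimension $o(T/\log^2T)$ by higher-order debiasing. These results do not cover a problem in which each of the $J$ regressors is a nonparametric estimate from the same sample.

We determine two growth exponents for that problem. Our conditions are those summarised in the abstract, and Appendix A compares them with the conditions of CLLL.

The first exponent is one. For $J=o(T/\log^{12}T)$, the estimator of CLLL has a linear representation, with no sample splitting, penalty or bias correction. Under non-degenerate variances, this yields normal limits for almost all individual weights and, at almost all states, for the portfolio with *estimated* weights. The main step shows that the errors of different marginal rules are nearly orthogonal. In squared operator norm they contribute $1/(Th)+J/T$ up to logarithms, where a coordinatewise bound gives $J/(Th)$.

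The second exponent is one half. It governs the full conclusion of CLLL's Theorem 4.2, which is normality in every direction. For a slightly smoother utility, a jackknifed estimator has this property up to $\sqrt T$, apart from logarithms. We then construct models with $c\sqrt T\le J\le T$ in which no estimator has it. Debiasing therefore cannot achieve here what it achieves with observed regressors.

Section 2 recalls the estimator, and Section 3 bounds the joint error of the marginal rules. Section 4 contains the main results. Section 5 works out two examples and Section 6 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2 Methodology for estimating the portfolio

There are $n\ge2$ assets, with $n$ fixed. We observe $Z_t=(\mathbf X_{t-1},\mathbf R_t)$ for $t=1,\dots,T$, where $\mathbf R_t\in\mathbb R^n$ holds the gross returns and $\mathbf X_{t-1}\in[0,1]^J$ the conditioning variables. A generic observation $Z=(\mathbf X,\mathbf R)$ has law $P$, which may depend on $T$, and $P_X$ is the law of $\mathbf X$. We write $PF=\mathsf EF(Z)$ and $\mathbb P_TF=T^{-1}\sum_tF(Z_t)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

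Let $r=(R_1-R_n,\dots,R_{n-1}-R_n)^\top$. We identify a portfolio with its first $n-1$ holdings $b$, so its gross return is $R_n+b^\top r$. For a utility function $u$, put $g(Z,b)=r\,\dot u(R_n+b^\top r)$. The $j$-th marginal rule $w_j$ and its return $Y_j$ are defined by

$$\mathsf E[g(Z,w_j(x))\mid X_j=x]=0,\qquad Y_j=R_n+w_j(X_j)^\top r. \tag{2.1}$$

Weights $\mathbf a$ with $\mathbf 1^\top\mathbf a=1$ give the joint rule $w_{\mathbf a}(\mathbf x)=\sum_ja_jw_j(x_j)$. The optimal weights are

$$\mathbf a_0=\arg\max_{\mathbf 1^\top\mathbf a=1}\mathsf E\,u(\mathbf a^\top Y),\qquad Y=(Y_1,\dots,Y_J)^\top. \tag{2.2}$$

Let $K_h(\cdot)=K(\cdot/h)/h$. The estimators of CLLL solve

$$\mathbb P_T\big[K_h(X_j-x)\,g(Z,\hat w_j(x))\big]=0,\qquad \hat{\mathbf a}=\arg\max_{\mathbf 1^\top\mathbf a=1}\mathbb P_T\,u(\mathbf a^\top\hat Y), \tag{2.3}$$

where $\hat Y_j=R_n+\hat w_j(X_j)^\top r$. The fitted portfolio is $\hat w_{\hat{\mathbf a}}(\mathbf x)=\sum_j\hat a_j\hat w_j(x_j)$.

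## 3 Large sample theory for the marginal rules

Throughout, $L=(\log T)^6$. Assumption 5 requires

$$JL^2=o(T),\qquad Th^4\to0,\qquad Th^2/L^2\to\infty.$$

The bandwidth thus need not depend on $J$. For instance, $h=T^{-1/3}$ is always admissible.

**Theorem 3.1.** *Let Assumptions 1–5 hold, and put $\epsilon_T^2=L\{1/(Th)+J/T\}$. Then*

$$\sup_{\|v\|\le1}\ \mathbb P_T\Big\|\sum_{j=1}^Jv_j\{\hat w_j(X_j)-w_j(X_j)\}\Big\|^2=O_P(\epsilon_T^2). \tag{3.1}$$

*The same bound holds when $\mathbb P_T$ is replaced by integration against $P_X$.*

Combining the uniform rate in Theorem 3.3 of CLLL with the Cauchy–Schwarz inequality would give the order $J\log T/(Th)$. The gain arises because kernel windows in two different variables share only a fraction $O(h^2)$ of the sample. The conditioning variables need not be independent, and the boundary of the support is included.

## 4 Data-driven weights in high dimension

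We first define the influence function. Let $w_{jh}(x)$ be the root in $b$ of $\mathsf E[K_h(X_j-x)g(Z,b)]$, and set

$$\begin{aligned}
A_j(x)&=-\mathsf E\big[K_h(X_j-x)\,rr^\top\ddot u(R_n+w_{jh}(x)^\top r)\big],\\
\phi_{j,x}(Z)&=A_j(x)^{-1}K_h(X_j-x)\,g(Z,w_{jh}(x)).
\end{aligned}$$

For a bounded function $G$, let $(\mathcal T_jG)(z')=\mathsf E[G(Z)\,r^\top\phi_{j,X_j}(z')]$, where the expectation is over $Z$. With $W=\mathbf a_0^\top Y$, $\eta=\dot u(W)$ and $\eta^*=\ddot u(W)$, define $\zeta=(\zeta_1,\dots,\zeta_J)^\top$ by

$$\zeta_j=Y_j\eta+\mathcal T_j\eta+\sum_{k=1}^Ja_{0k}\,\mathcal T_k(Y_j\eta^*). \tag{4.1}$$

The last two terms are first-step adjustments in the sense of Newey (1994).

Let $H=-\mathsf E[\eta^*YY^\top]$ and $\|v\|_H^2=v^\top Hv$. By Assumption 6, $\|v\|_H\ge c\|v\|$ for $v\perp\mathbf 1$. Take a $J\times(J-1)$ matrix $B$ with range $\mathbf 1^\perp$ and $B^\top HB=I$, and put

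$$\Theta=BB^\top,\qquad \Sigma=\sum_{t\in\mathbb Z}\mathsf{Cov}(\zeta(Z_0),\zeta(Z_t)),\qquad \Delta=\Theta\Sigma\Theta.$$

The matrix $\Theta$ does not depend on the choice of $B$. Our main result is the following.

**Theorem 4.1.** *Let Assumptions 1–6 hold, so that $J=o(T/\log^{12}T)$. With probability tending to one, $\hat{\mathbf a}$ exists and is unique. Moreover, $\|\hat{\mathbf a}-\mathbf a_0\|_H=O_P(\sqrt{J/T})$ and*

$$\|\hat{\mathbf a}-\mathbf a_0-\Theta\,\mathbb P_T\zeta\|_H=O_P(\rho_T),\qquad 
\rho_T=\sqrt J\Big(h^2+\frac L{Th}\Big)+\frac{LJ}T=o\big(\sqrt{J/T}\big). \tag{4.2}$$

The exponent one cannot be raised for this estimator, because the criterion in (2.3) has no unique maximiser when $J>T+1$.

For $\psi\in\mathbb R^J$ not proportional to $\mathbf 1$, let $\mathcal D_T(\hat{\mathbf a},\psi)$ be the Kolmogorov distance between $\mathsf N(0,1)$ and the law of $\sqrt T\psi^\top(\hat{\mathbf a}-\mathbf a_0)/(\psi^\top\Delta\psi)^{1/2}$. Write $\mathbf e_j$ for the coordinate vectors.

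**Theorem 4.2.** *Let Assumptions 1–7 hold.*

*(i) We have $J^{-1}\sum_{j=1}^J\mathcal D_T(\hat{\mathbf a},\mathbf e_j)\to0$.*

*(ii) If $\sqrt T\rho_T\to0$, then $\sup_\psi\mathcal D_T(\hat{\mathbf a},\psi)\to0$. For $h\asymp T^{-1/3}$, it suffices that $JL^2=o(T^{1/3})$.*

Let a star denote deletion of the last coordinate, or of the last row and column. By the Cramér–Wold device, the conclusion of (ii) gives

$$\sqrt T\,\Psi_T(\Delta^*)^{-1/2}(\hat{\mathbf a}^*-\mathbf a_0^*)\xrightarrow{d}\mathsf N(\mathbf 0,\Psi) \tag{4.3}$$

for all deterministic $\Psi_T$ with a fixed number of rows and $\Psi_T\Psi_T^\top\to\Psi$. This is the form of CLLL's Theorem 4.2, with a different covariance matrix. Example 5.2 shows that their matrix needs correction.

We turn to the portfolio that is actually held. Its influence function at the state $\mathbf x$ is

$$F_{\mathbf x}=\sum_jw_j(x_j)(\Theta\zeta)_j+\sum_ja_{0j}\phi_{j,x_j}.$$

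Fix a unit vector $\lambda\in\mathbb R^{n-1}$ and a constant $c_0>0$. Let $\sigma^2(\mathbf x)$ be the long-run variance of $\lambda^\top F_{\mathbf x}(Z_t)$, and define the set of non-degenerate states

$$\mathcal N_T=\big\{\mathbf x:\ \sigma^2(\mathbf x)\ge c_0\,[J+\mathsf{Var}(\lambda^\top F_{\mathbf x})]\big\}.$$

**Theorem 4.3.** *Under Assumptions 1–6,*

$$\int\big\|\hat w_{\hat{\mathbf a}}(\mathbf x)-w_{\mathbf a_0}(\mathbf x)-\mathbb P_TF_{\mathbf x}\big\|\,dP_X(\mathbf x)=O_P(\rho_T). \tag{4.4}$$

*There are deterministic sets $\mathcal N_T'\subset\mathcal N_T$ with $P_X(\mathcal N_T\setminus\mathcal N'_T)\to0$ such that, uniformly over $\mathbf x\in\mathcal N_T'$,*

$$\sqrt T\,\lambda^\top\{\hat w_{\hat{\mathbf a}}(\mathbf x)-w_{\mathbf a_0}(\mathbf x)\}/\sigma(\mathbf x)\xrightarrow{d}\mathsf N(0,1).$$

What stops our bound in Theorem 4.2(ii) at $T^{1/3}$ is the term $1/(Th)$ in (4.2). Such terms are familiar in kernel semiparametrics, where they can be removed by jackknifing (Cattaneo, Crump and Jansson, 2013). We use the half-sample device of Quenouille (1949). Take $T$ even, compute $\hat{\mathbf a}^{(1)}$ and $\hat{\mathbf a}^{(2)}$ by applying (2.3) to each half of the sample with the same $h$, and put

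$$\tilde{\mathbf a}=2\hat{\mathbf a}-\tfrac12\big(\hat{\mathbf a}^{(1)}+\hat{\mathbf a}^{(2)}\big).$$

**Theorem 4.4.** *Let Assumptions 1–7 hold. Suppose that $u$ has a Lipschitz third derivative, $h\asymp T^{-3/8}$ and $JL^2=o(\sqrt T)$. Then*

$$\|\tilde{\mathbf a}-\mathbf a_0-\Theta\,\mathbb P_T\zeta\|_H=o_P(T^{-1/2}),\qquad \sup_\psi\mathcal D_T(\tilde{\mathbf a},\psi)\to0.$$

*In particular, (4.3) holds for $\tilde{\mathbf a}$.*

No other correction can raise the exponent one half.

**Theorem 4.5.** *Let $c_1\sqrt T\le J\le T$ for some $c_1>0$, let $K$ satisfy Assumption 4, and let $h\to0$. There are a quadratic utility and laws $P_{T,\tau}$, $|\tau|\le1$, for independent observations on two assets, with the following properties.*

*(i) For large $T$, Assumptions 1–3, 6 and 7 hold uniformly in $\tau$, and $c\le\Delta_{11}\le C$.*

*(ii) Let $\sigma_{T,\tau}>0$ be deterministic and bounded in $T$ for each $\tau$. No estimator $\check a_1$ satisfies*

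$$\sqrt T(\check a_1-a_{01})/\sigma_{T,\tau}\xrightarrow{d}\mathsf N(0,1)\quad\text{under }P_{T,\tau}\text{ for every }\tau\in[-1,1].$$

The choice $\sigma_{T,\tau}^2=\Delta_{11}$ also shows that the average in Theorem 4.2(i) cannot be replaced by a maximum.

The obstruction is that all $J$ marginal rules respond to the same change in the law of returns. A perturbation of size $T^{-1/2}$ can therefore have a second-order effect of size $J/T$ on one optimal weight. The last step of our proof is related to the impossibility theorems of Hirano and Porter (2012), and most closely to Bei and Navjeevan (2026), who rule out regular estimation of a parameter that is quadratic in the limit experiment. Here it is the dimension that lifts the quadratic term to the root-$T$ scale, and the limiting variance is allowed to vary with $\tau$.

## 5 Analytical examples

In both examples the $Z_t$ are independent and $n=2$. We take $R_2=2$, $r\in\{-1,1\}$ and $u(y)=-(y-3)^2/2$. Then $u(R_2+br)=-(r-b)^2/2$ and $w_j(x)=\mathsf E[r\mid X_j=x]$. Problem (2.2) becomes the forecast combination problem of Bates and Granger (1969).

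**Example 5.1.** Let $\mathsf Er=\mu=\tau/\sqrt T$ with $|\tau|\le1$. Given $r$, let the $X_j$ be independent with densities $1+r\omega_j(x)$ on $[0,1]$, where

$$\omega_j(x)=\begin{cases}\tfrac12\cos\pi x,& j\le3,\\[2pt] 
\tfrac14(\cos\pi x+\cos2\pi x),&3<j\le k+3,\\[2pt]
-\tfrac14(\cos\pi x+\cos2\pi x),&k+3<j\le2k+3,\\[2pt]
\tfrac{\sqrt2}4\cos\pi x,& j>2k+3.\end{cases}$$

Each conditioning variable is thus a noisy signal of the next return.

**Proposition 5.1.** *In Example 5.1, let $J\to\infty$, $2k+3\le J\le T$, $k=O(\sqrt T)$ and $h\to0$, and let Assumption 4 hold. Then the properties in Theorem 4.5(i) hold. For some constant $\gamma_0<0$,*

$$a_{01}(\tau)-a_{01}(0)=\{\gamma_0+o(1)\}\,k\tau^2/T+O(1/T). \tag{5.1}$$

*If also $Jh\to\infty$, then $P_X(\mathcal N_T)\to1$ for sufficiently small $c_0$.*

Our conditions can therefore be met at every rate of divergence that Theorem 4.1 allows.

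**Example 5.2.** Suppose that $P$ does not depend on $T$, and let $f_j$ and $\Lambda_j$ be as in Assumption 3. As $h\to0$, Lebesgue's differentiation theorem and bounded convergence give

$$\mathcal T_jG\to f_j(X_j)\,\mathsf E[Gr^\top\mid X_j]\,\Lambda_j(X_j)^{-1}g(Z,w_j(X_j))\quad\text{in }L^2(P).$$

The covariance formula of CLLL differs from the limit of (4.1) in two ways. It omits $\mathcal T_j\eta$, which vanishes if $\mathsf E[r\eta\mid X_j]=0$ but not in general. It also gives the last term the opposite sign.

For a concrete case, let $X_1,X_2$ be independent and uniform, and let $\mathsf E[r\mid\mathbf X]=\omega(X_1)$ with $\omega(x)=\frac12\cos\pi x$. Then $w_1=\omega$, $w_2=0$ and $\mathbf a_0=(1,0)^\top$. Put $\varepsilon=r-\omega(X_1)$. The three terms of $\zeta_1-\zeta_2$ converge to $\omega(X_1)\varepsilon$, $0$ and $-\omega(X_1)\varepsilon$. With $h=T^{-1/3}$, Theorem 4.1 therefore gives $\sqrt T(\hat a_1-1)\to0$ in probability. The formula of CLLL gives the score $2\omega(X_1)\varepsilon$ and hence a positive limiting variance.

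## 6 Conclusions and extensions

Under the conditions of Appendix A, model averaging of marginal portfolio rules has a first-order distribution theory for nearly as many conditioning variables as observations. Normality in all directions can be had up to $\sqrt T$, apart from logarithms, and in general not beyond.

We have not optimised the powers of $\log T$. Theorem 4.3 concerns non-random states outside a small set, and makes no claim at the random terminal state $\mathbf X_T$. Unbounded returns, a diverging number of assets and the estimation of $\Delta$ are left for further work.

## A Assumptions

The positive constants $c$ and $C$ do not depend on $T$ or on any coordinate index.

**Assumption 1.** The fixed function $u:\mathbb R\to\mathbb R$ satisfies $c\le-\ddot u\le C$, and $\ddot u$ is Lipschitz.

**Assumption 2.** The process $\{Z_t\}$ is strictly stationary and $\alpha$-mixing with $\alpha(k)\le Ce^{-ck}$. Also $\|\mathbf R\|\le C$ and $\mathsf E[rr^\top\mid\mathbf X]\succeq cI$.

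**Assumption 3.** Each $X_j$ has a density $f_j$ with $c\le f_j\le C$ on $[0,1]$. Each pair $(X_j,X_k)$ with $j\ne k$ has a density bounded by $C$. The functions $w_j$, $\dot w_j$ and

$$\Lambda_j(x)=-f_j(x)\,\mathsf E[rr^\top\ddot u(Y_j)\mid X_j=x]$$

are bounded by $C$ and Lipschitz with constant $C$.

**Assumption 4.** The kernel $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

**Assumption 5.** We have $J\ge2$, $JL^2=o(T)$, $Th^4\to0$ and $Th^2/L^2\to\infty$.

**Assumption 6.** We have $\|\mathbf a_0\|_1\le C$. For all $v\perp\mathbf 1$,

$$\mathsf E(v^\top Y)^2\ge c\|v\|^2,\qquad \mathsf E(v^\top Y)^4\le C\{\mathsf E(v^\top Y)^2\}^2.$$

**Assumption 7.** For all $v\perp\mathbf 1$, $\ v^\top\Sigma v\ge c\{v^\top Hv+\mathsf{Var}(v^\top\zeta)\}$.

The mixing rate, the second-order kernel, the order of smoothness of $w_j$ and the condition $Th^4\to0$ all appear in CLLL. Assumption 7 and the eigenvalue bound in Assumption 6 are uniform versions of the invertibility needed to state their Theorem 4.2. We impose no upper bound on the eigenvalues of $H$. We also need no joint densities across dates, so $\mathbf X$ may contain lags.

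In other respects we ask for more than CLLL. We require bounded returns with non-degenerate conditional second moments, curvature bounds on $u$, and Lipschitz continuity of $\ddot u$ and $\Lambda_j$. The $\ell_1$ and fourth-moment bounds are also additional. The former allows every weight to be non-zero.

Power and exponential utilities are covered after a modification. If all $Y_j$ and $W$ lie in a fixed compact interval inside the domain of $u$, one can alter $u$ outside that interval to meet Assumption 1. The first-order conditions are unchanged, and hence so are $w_j$ and $\mathbf a_0$. The theorems then apply to (2.3) computed with the altered $u$.

## B Proofs of the theoretical results

Constants may change from line to line, and bounds are uniform over coordinate indices. Put

$$q=\lceil(\log T)^3\rceil,\qquad \nu=q/\sqrt{Th},\qquad \|F\|_T^2=\mathbb P_TF^2,$$

so that $q^2\asymp L$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$. We use the standard bound $|\mathsf{Cov}(U,U')|\le4\alpha(k)$ for real variables bounded by one and measurable with respect to a past and a future $k$ periods apart. For complex variables the constant is 16 (Fan and Yao, 2003, Section 2.6).

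For a kernel $\Phi(z_1,\dots,z_m)$ with $m$ fixed, write $\mathbb P_T^m\Phi=T^{-m}\sum\Phi(Z_{t_1},\dots,Z_{t_m})$, summed over all tuples. Let $\|\Phi\|_2$ be its norm in $L^2(P^{\otimes m})$. The kernel is *degenerate* if it integrates to zero in each argument. A tuple of dates is *separated* if its entries are pairwise more than $q$ apart.

A family of kernels is *tame* if for every $A$ there is an $A'$ with the following property. For large $T$, each member is uniformly within $T^{-A}$ of a sum of at most $T^{A'}$ products $\prod_i\varphi_i(z_i)$ with $\|\varphi_i\|_\infty\le T^{A'}$. Tameness is preserved by products, by sums of polynomially many terms, and by integrating out an argument.

The counting argument in the first lemma goes back to Yoshihara (1976). See Dehling and Wendler (2010) for its use under $\alpha$-mixing.

**Lemma B.1.** *Let Assumption 2 hold and let $\Phi$ be tame.*

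*(i) If $t_1$ is more than $q$ away from each of $t_2,\dots,t_m$, replacing $Z_{t_1}$ by an independent copy changes $\mathsf E\Phi(Z_{t_1},\dots,Z_{t_m})$ negligibly.*

*(ii) If $\Phi$ is degenerate and $I$ is a deterministic set of tuples, then, up to a negligible term,*

$$\Big\|T^{-m}\sum_I\Phi(Z_{t_1},\dots,Z_{t_m})\Big\|_{L^2}\le C(q/T)^{m/2}\|\Phi\|_\infty.$$

*If all tuples in $I$ are separated, $\|\Phi\|_\infty$ may be replaced by $\|\Phi\|_2$.*

**Proof.** For a product, group the factors into those before, at and after $t_1$. Three uses of the covariance bound give an error of at most $12\alpha(q)\prod_i\|\varphi_i\|_\infty$. Since $\alpha(q)$ is negligible, (i) follows.

For (ii), expand the square. By (i) and degeneracy, a term is negligible if one of its $2m$ dates is more than $q$ away from all the others. Otherwise the dates form at most $m$ clusters, so there are at most $C(Tq)^m$ such terms. By the Cauchy–Schwarz inequality, each is at most $\max_I\mathsf E\Phi^2(Z_{t_1},\dots,Z_{t_m})\le\|\Phi\|_\infty^2$. For separated tuples, repeated use of (i) shows that this maximum differs negligibly from $\|\Phi\|_2^2$. ∎

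**Lemma B.2.** *Let Assumption 2 hold. Let $F(Z)$ be a symmetric $p\times p$ matrix with $p\le T$, $\|F\|\le M$ and $\|PF^2\|\le s^2$. Outside an event of negligible probability,*

$$\|(\mathbb P_T-P)F\|\le C\big(qs/\sqrt T+q^2M/T\big).$$

**Proof.** Scale so that $M=1$, and put $m=\lceil\log T\rceil$. Let $S$ be the sum of $F(Z_t)-PF$ over one residue class modulo $q$, which has $N\le2T/q$ elements. The trace of $S^{2m}$ is a sum of at most $T^{4m}$ products of $2m$ entries. By the covariance bound, its mean differs from the mean under independence by at most $T^{4m}\,8m\,4^m\alpha(q)=o(1)$.

Under independence, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives

$$\mathsf P(\|S\|\ge y)\le2p\exp\{-y^2/(2Ns^2+4y/3)\}.$$

Integrate this bound and use $\|S\|^{2m}\le\operatorname{tr}S^{2m}\le p\|S\|^{2m}$. For the dependent sum we obtain $(\mathsf E\|S\|^{2m})^{1/(2m)}\le C(s\sqrt{Nm}+m)$. Summing over the classes, the $L^{2m}$ norm of $\|(\mathbb P_T-P)F\|$ is at most $C(s\sqrt{qm/T}+qm/T)$. By Markov's inequality, $m$ times this bound is exceeded with probability at most $m^{-2m}$, which is negligible. ∎

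**Lemma B.3.** *Let Assumption 2 hold. Let $F=F_T$ be real and centred, with long-run variance one, $PF^2\le C$ and $|F|\le M$. If $LM=o(\sqrt T)$, then $\sqrt T\,\mathbb P_TF\xrightarrow{d}\mathsf N(0,1)$.*

**Proof.** The autocovariances obey $|\gamma_k|\le\min\{C,4M^2\alpha(|k|)\}$ for $k\ne0$. Hence $M\ge c$, $\sum|\gamma_k|\le Cq$ and $\sum|k||\gamma_k|\le Cq^2$.

Choose $p$ with $q^2=o(p)$ and $pM=o(\sqrt T)$. Form blocks of length $p$, separated by gaps of length $q$. Each block sum has variance $p+O(q^2)$. The $O(Tq/p+p)$ remaining terms have a sum with variance $O(Tq^2/p+pq)=o(T)$. The joint characteristic function of the blocks is within $16T\alpha(q)$ of its value under independence. Each block sum is bounded by $pM=o(\sqrt T)$, so Lindeberg's theorem applies. ∎

Write $\beta_j=w_{jh}-w_j$, $\xi_j=\hat w_j-w_{jh}$ and $\ell_j(x)=\mathbb P_T\phi_{j,x}$. Let

$$D_{j,x}=K_h(X_j-x)\,rr^\top\ddot u(R_n+w_{jh}(x)^\top r),$$

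so that $A_j(x)=-PD_{j,x}$. When $u$ has a third derivative $\dddot u$, also put

$$\begin{aligned}
N_{j,x}[b,b']&=K_h(X_j-x)\,r\,(r^\top b)(r^\top b')\,\dddot u(R_n+w_{jh}(x)^\top r),\\
\chi_{j,x}(z',z'')&=A_j(x)^{-1}\Big\{[D_{j,x}(z')-PD_{j,x}]\phi_{j,x}(z'')+\tfrac12(PN_{j,x})[\phi_{j,x}(z'),\phi_{j,x}(z'')]\Big\}.
\end{aligned}$$

**Lemma B.4.** *Let Assumptions 1–4 hold and let $h\le1/2$.*

*(i) We have $P\phi_{j,x}=0$, $\|\phi_{j,x}\|\le CK_h(X_j-x)$ and*

$$\|\beta_j(x)\|\le C\big(h^2+h\,\mathrm I\{x\notin[h,1-h]\}\big).$$

*The functions $\phi_{j,x}$ and $D_{j,x}$ are Lipschitz in $x$ with constant $Ch^{-4}$.*

*(ii) Under Assumption 5 there is an event $\mathcal E$, with probability tending to one, on which the $\hat w_j$ exist and are unique. On $\mathcal E$, uniformly in $j\ne k$, $x$ and $x'$,*

$$\mathbb P_T\mathrm I\{|X_j-x|\le h\}\le Ch,\qquad \mathbb P_T\mathrm I\{|X_j-x|\le h,\ |X_k-x'|\le h\}\le Ch^2, \tag{B.1}$$

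$$\|\ell_j(x)\|\le C\nu,\qquad \|\xi_j(x)-\ell_j(x)\|\le C\nu^2. \tag{B.2}$$

*If $\dddot u$ is Lipschitz, then also*

$$\|\xi_j(x)-\ell_j(x)-\mathbb P_T^2\chi_{j,x}\|\le C\nu^3. \tag{B.3}$$

**Proof.** Let $M_x(b)=\mathsf E[K_h(X_j-x)g(Z,b)]$. Since $\int_0^1K_h(y-x)dy\ge1/2$, its Jacobian lies between $-CI$ and $-cI$. Its root is therefore unique, and $\|\beta_j(x)\|\le C\|M_x(w_j(x))\|$. Expanding about $w_j(y)$ given $X_j=y$, and using (2.1), we get

$$M_x(w_j(x))=\int_0^1K_h(y-x)\Lambda_j(y)\{w_j(y)-w_j(x)\}\,dy+O(h^2).$$

This is $O(h)$ everywhere. On $[h,1-h]$ it is $O(h^2)$, by the symmetry of $K$. For bounded $b$, the map $x\mapsto M_x(b)$ is Lipschitz with constant $Ch^{-2}$, and hence so is $w_{jh}$. The rest of (i) follows from the definitions.

For (B.1), apply Lemma B.2 to the indicators of the intervals and squares of a grid of mesh $h$, and use $Th^2\ge q^2$. Next apply it to the entries of $\phi_{j,x}$ and $D_{j,x}$, with $M$ and $s^2$ of order $1/h$, for $x$ in a polynomially fine grid. A union bound and Lipschitz continuity give

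$$\|\ell_j(x)\|+\|(\mathbb P_T-P)D_{j,x}\|\le C\nu\quad\text{for all }j\text{ and }x.$$

Thus $\mathbb P_TD_{j,x}\preceq-cI$. All values of $\ddot u$ are comparable, so the Jacobian of the sample equation is at most $-cI$ at every $b$. Hence $\hat w_j(x)$ exists, is unique, and satisfies $\|\xi_j(x)\|\le C\nu$. Taylor's formula and (B.1) give

$$0=A_j(x)\ell_j(x)+(\mathbb P_TD_{j,x})\xi_j(x)+O(\nu^2),$$

which proves (B.2).

If $\dddot u$ is Lipschitz, the remainder in this display is $\frac12(\mathbb P_TN_{j,x})[\xi_j,\xi_j]+O(\nu^3)$. The same grid argument gives $(\mathbb P_T-P)N_{j,x}=O(\nu)$. Substituting (B.2) into the second-order terms proves (B.3). ∎

Rounding $x_j$ to a fine grid shows that the entries of $(z,z')\mapsto\phi_{j,x_j}(z')$ and $(z,z')\mapsto D_{j,x_j}(z')$ are tame. Consequently all kernels below are tame.

**Proof of Theorem 3.1.** The left side of (3.1) is the spectral norm of the Gram matrix of $J$ columns of errors. Its square root is subadditive in the columns. Put

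$$\ell_{jt}=T^{-1}\sum_{s:|s-t|>q}\phi_{j,X_{j,t-1}}(Z_s).$$

The omitted dates contribute $O(q/(Th))$. Hence, on $\mathcal E$,

$$(\hat w_j-w_j)(X_{j,t-1})=\beta_j(X_{j,t-1})+\ell_{jt}+O(\nu^2).$$

The Gram matrix of the last term has norm at most $CJ\nu^4=o(J/T)$. By (B.1), the Gram matrix of the biases has diagonal entries $O(h^3)$ and other entries $O(h^4)$. Its norm is $O(h^3+Jh^4)=O(\epsilon_T^2)$.

It remains to treat $\Gamma_{jk}=T^{-1}\sum_t\ell_{jt}^\top\ell_{kt}$. On $\mathcal E$ we have $\Gamma_{jj}\le C\nu^2$. For $j\ne k$,

$$\Gamma_{jk}=T^{-3}\sum_{|s-t|>q,\ |s'-t|>q}\Phi(Z_t,Z_s,Z_{s'}),\qquad \Phi(z,z',z'')=\phi_{j,x_j}(z')^\top\phi_{k,x_k}(z'').$$

Here $|\Phi|\le CK_h(x_j-x_j')K_h(x_k-x_k'')$. By (B.1), $T^{-1}\sum_t|\Phi(Z_t,Z_s,Z_{s'})|\le C$ for all $s,s'$. The terms with $|s-s'|\le q$ therefore contribute at most $Cq/T$ on $\mathcal E$.

The other triples are separated. The kernel $\bar\Phi(z',z'')=\int\Phi\,dP(z)$ is degenerate, and it is bounded because $(X_j,X_k)$ has a bounded density. The kernel $\Phi-\bar\Phi$ is degenerate, with $\|\Phi-\bar\Phi\|_2\le C/h$. Apply Lemma B.1(ii) to $\bar\Phi$ for each fixed $t$, and to $\Phi-\bar\Phi$ over the separated triples. The separated part of $\Gamma_{jk}$ then has $L^2$ norm at most

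$$C\{q/T+(q/T)^{3/2}h^{-1}\}\le Cq/T.$$

The off-diagonal part of $\Gamma$ thus has Frobenius norm $O_P(qJ/T)$, which proves (3.1).

Under $P_X$, use $\ell_j(x_j)$ in place of $\ell_{jt}$, and the density bounds in place of (B.1). The off-diagonal entries are then $\mathbb P_T^2\bar\Phi$, and Lemma B.1(ii) again gives the order $q/T$. ∎

**Proof of Theorem 4.1.** Put $V=B^\top Y$, $\hat V=B^\top\hat Y$, $\hat W=\mathbf a_0^\top\hat Y$ and $\delta=B^\top\mathbb P_T\zeta$. Assumption 6 gives $\|B\|\le C$, so $\|V\|^2\le CJ$. Lemma B.4(i) and $\|\mathbf a_0\|_1\le C$ give $|\zeta_j|\le C$. The first-order condition for (2.2), together with $P\phi_{j,x}=0$, gives $B^\top P\zeta=0$. The covariance bound then yields $\mathsf E\|\delta\|^2\le CJ/T$.

*Step 1: the score.* Let $S_j=\mathbb P_T[\hat Y_j\dot u(\hat W)]$, $E_j=r^\top\xi_j(X_j)$ and $\bar E=\sum_ka_{0k}E_k$. On $\mathcal E$, the $\hat Y_j$ and $\hat W$ are bounded, and $\mathbb P_T\|\beta_k(X_k)\|\le Ch^2$. Hence

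$$S_j=\mathbb P_T[(Y_j+E_j)\,\dot u(W+\bar E)]+O(h^2). \tag{B.4}$$

Define

$$p_j(z,z')=r^\top\phi_{j,x_j}(z'),\qquad \bar p=\sum_ka_{0k}p_k,\qquad \Pi_j=\eta p_j+Y_j\eta^*\bar p,$$

where $r$, $\eta$, $\eta^*$ and $Y_j$ are evaluated at $z$. By (B.2) and (B.4),

$$S_j=\mathbb P_T(Y_j\eta)+\mathbb P_T^2\Pi_j+O(h^2+\nu^2).$$

By (4.1), $\int\Pi_j(z,\cdot)\,dP(z)=\zeta_j-Y_j\eta$. The kernel $\tilde\Pi_j=\Pi_j-\int\Pi_j\,dP(z)$ is degenerate, with $\|\tilde\Pi_j\|_\infty\le C/h$ and $\|\tilde\Pi_j\|_2^2\le C/h$. By Lemma B.1(ii), $\mathbb P_T^2\tilde\Pi_j$ has $L^2$ norm $O(q/(Th))$. Summing squares over $j$ gives

$$\|B^\top S-\delta\|=O_P\{\sqrt J(h^2+\nu^2)\}. \tag{B.5}$$

*Step 2: curvature.* Lemma B.2, with $M$ and $s^2$ of order $J$, and Theorem 3.1 give

$$\|\mathbb P_T(\eta^*VV^\top)+I\|=O_P(\epsilon_T),\qquad \sup_{\|\theta\|=1}\|\theta^\top(\hat V-V)\|_T=O_P(\epsilon_T). \tag{B.6}$$

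Since $\epsilon_T\to0$, the eigenvalues of $\mathbb P_TVV^\top$ and $\mathbb P_T\hat V\hat V^\top$ lie in $[c,C]$ with probability tending to one. We work on that event.

With $\mathbf a=\mathbf a_0+B\theta$, the sample utility is strongly concave in $\theta$. Its gradient is

$$\mathcal G(\theta)=\mathbb P_T[\hat V\,\dot u(\hat W+\theta^\top\hat V)],\qquad \mathcal G(0)=B^\top S.$$

It has a unique maximiser $\hat\theta$, and $\|\hat\theta-\theta\|\le C\|\mathcal G(\theta)\|$ for every $\theta$. By Assumption 1,

$$\big|\dot u(\hat W+\theta^\top\hat V)-\dot u(\hat W)-\eta^*\theta^\top V\big|\le C\big\{|\theta^\top(\hat V-V)|+|\hat W-W||\theta^\top V|+(\theta^\top V)^2\big\}.$$

Also $|\hat W-W|\le C(h+\nu)$ on $\mathcal E$, and $\|\mathbb P_T(\hat VF)\|\le C\|F\|_T$ for every real $F$. Together with (B.6), these bounds give, simultaneously for all $\theta$,

$$\|\hat\theta-\theta\|\le C\|B^\top S-\theta\|+O_P(\epsilon_T+h)\|\theta\|+C\|(\theta^\top V)^2\|_T. \tag{B.7}$$

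*Step 3: the quadratic term at $\theta=\delta$.* Let $\delta_t=T^{-1}\sum_{s:|s-t|>q}B^\top\zeta(Z_s)$. Then

$$\|\delta-\delta_t\|\le Cq\sqrt J/T,\qquad |(\delta-\delta_t)^\top V(Z_t)|\le CqJ/T.$$

Lemma B.2, applied to each $\zeta_j$, gives $\|\delta\|\le Cq\sqrt{J/T}$ outside an event of negligible probability. Since $\|\delta\|\le C\sqrt J$ always, we get $\mathsf E\|\delta_t\|^4\le Cq^4J^2/T^2$.

Expand $\{\delta_t^\top V(Z_t)\}^4$. In every term the date $t$ is more than $q$ away from the other dates, so Lemma B.1(i) lets us replace $Z_t$ by an independent copy. Assumption 6 then bounds the mean by $C\mathsf E\|\delta_t\|^4$ plus a negligible term. Therefore

$$\|(\delta^\top V)^2\|_T=O_P(LJ/T). \tag{B.8}$$

*Step 4: conclusion.* Put $\theta=\delta$ in (B.7). Since $Th^2\ge1$, we have $(\epsilon_T+h)\sqrt{J/T}\le C\rho_T$. By (B.5) and (B.8), $\|\hat\theta-\delta\|=O_P(\rho_T)$. This is (4.2), because $\|B\theta\|_H=\|\theta\|$. Assumption 5 gives $\rho_T=o(\sqrt{J/T})$, and the rate for $\hat{\mathbf a}$ follows. ∎

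**Proof of Theorem 4.2.** Let $v=\Theta\psi$. Then $v^\top Hv=\|B^\top\psi\|^2$ and $|v^\top\zeta|\le C\sqrt J\|B^\top\psi\|$. Assumption 7 gives

$$\psi^\top\Delta\psi\ge c\{\|B^\top\psi\|^2+\mathsf{Var}(v^\top\zeta)\}. \tag{B.9}$$

Lemma B.3 applies with $M=C\sqrt J$ along any sequence of $\psi$. The standardised linear term is therefore asymptotically normal, uniformly in $\psi$. By (B.9), the standardised remainder is at most $C\sqrt T\|\hat\theta-\delta\|$. This proves (ii).

For (i), take $k\ne j$ and write $\mathbf e_j-\mathbf e_k=B\theta$. Then $\|\theta\|=\|\mathbf e_j-\mathbf e_k\|_H\le C$, so $1=\mathbf e_j^\top B\theta\le C\|B^\top\mathbf e_j\|$. By (B.9),

$$\Delta_{jj}\ge c. \tag{B.10}$$

Let $\varrho=B(\hat\theta-\delta)$. For any $\kappa>0$, Theorem 4.1 gives

$$J^{-1}\sum_j\mathsf P\big(T\varrho_j^2>\kappa\Delta_{jj}\big)\le\mathsf E\min\{1,\ CT\|\varrho\|^2/(\kappa J)\}\to0.$$

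Together with the uniform normality of the linear terms, this proves (i). ∎

**Proof of Theorem 4.3.** With $\varrho=B(\hat\theta-\delta)\perp\mathbf 1$, the remainder in (4.4) is

$$\mathcal R(\mathbf x)=\sum_j\varrho_jw_j(x_j)+\sum_ja_{0j}(\beta_j+\xi_j-\ell_j)(x_j)+\sum_j(\hat a_j-a_{0j})(\hat w_j-w_j)(x_j).$$

For $v\perp\mathbf 1$ we have $v^\top Y=r^\top\sum_jv_jw_j(X_j)$. Since $\mathsf E[rr^\top\mid\mathbf X]\succeq cI$, the first sum has $L^2(P_X)$ norm at most $C\|\varrho\|_H$. By Lemma B.4, the second has $L^1(P_X)$ norm $O_P(h^2+\nu^2)$. By Theorems 3.1 and 4.1, the third has $L^2(P_X)$ norm $O_P(\epsilon_T\sqrt{J/T})$. This proves (4.4).

Put $m_T(\mathbf x)=\mathsf E\min\{1,\sqrt{T/J}\,\|\mathcal R(\mathbf x)\|\}$. By (4.4) and Fubini's theorem, $\bar m_T=\int m_T\,dP_X\to0$. Take $\mathcal N_T'=\{\mathbf x\in\mathcal N_T:m_T(\mathbf x)\le\bar m_T^{1/2}\}$. Then $P_X(\mathcal N_T\setminus\mathcal N_T')\le\bar m_T^{1/2}$, and the standardised remainder tends to zero in probability uniformly on $\mathcal N_T'$.

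Finally, $\|F_{\mathbf x}\|\le C(J+1/h)$, and $\sigma^2(\mathbf x)\ge c_0J$ on $\mathcal N_T$. Lemma B.3 applies with $M=C(\sqrt J+1/h)$, because $LM=o(\sqrt T)$ by Assumption 5. ∎

**Proof of Theorem 4.4.** Let $\varpi=B^\top S-\delta$. By (B.5), $\|\varpi\|=O_P(L\sqrt J\,T^{-5/8})$. Hence

$$\|(\varpi^\top V)^2\|_T\le C\sqrt J\|\varpi\|^2=O_P(L^2J^{3/2}T^{-5/4})=o_P(T^{-1/2}).$$

The quantities $LJ/T$ and $(\epsilon_T+h)\sqrt{J/T}$ are also $o(T^{-1/2})$. Taking $\theta=B^\top S$ in (B.7) and using (B.8), we obtain

$$\|\hat\theta-B^\top S\|=o_P(T^{-1/2}). \tag{B.11}$$

Next expand (B.4) to second order and substitute (B.3). On $\mathcal E$,

$$S_j=\mathbb P_T\zeta_j+\mathbb P_T^2\tilde\Pi_j+\mathbb P_T^3\Xi_j+O(h^2+\nu^3),$$

where

$$\begin{aligned}
\Xi_j(z,z',z'')={}&\eta\,r^\top\chi_{j,x_j}(z',z'')+Y_j\eta^*\sum_ka_{0k}\,r^\top\chi_{k,x_k}(z',z'')\\
&+\eta^*p_j(z,z')\bar p(z,z'')+\tfrac12Y_j\dddot u(W)\,\bar p(z,z')\bar p(z,z'').
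\end{aligned}$$

This kernel integrates to zero in $z'$ and in $z''$. Its modulus is at most a non-negative combination, of bounded total weight, of the products

$$\{1+K_h(x_k-x_k')\}\{1+K_h(x_l-x_l'')\}.$$

Hence $\|\Xi_j\|_\infty\le Ch^{-2}$. Moreover, $\bar\Xi_j=\int\Xi_j\,dP(z)$ has supremum norm at most $C/h$ and $L^1$ norm at most $C$, so $\|\bar\Xi_j\|_2^2\le C/h$.

By Lemma B.1(ii), $\mathbb P_T^3(\Xi_j-\bar\Xi_j)$ has $L^2$ norm $O((q/T)^{3/2}h^{-2})=O(LT^{-3/4})$. The term $h^2+\nu^3$ is of no larger order, and $\sqrt JLT^{-3/4}=o(T^{-1/2})$. With $\Upsilon_j=\tilde\Pi_j+\bar\Xi_j$, equation (B.11) becomes

$$\|\hat\theta-\delta-B^\top\mathbb P_T^2\Upsilon\|=o_P(T^{-1/2}).$$

The functions $\zeta$ and $\Upsilon$ depend on $P$ and $h$, but not otherwise on the sample size. The same expansion therefore holds in each half of the sample. In the combination defining $\tilde{\mathbf a}$, the linear terms sum to $\delta$. The quadratic terms sum to

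$$2T^{-2}B^\top\sum\Upsilon(Z_t,Z_s),$$

where $t$ and $s$ range over different halves.

Each $\Upsilon_j$ is degenerate, with $\|\Upsilon_j\|_\infty\le C/h$ and $\|\Upsilon_j\|_2^2\le C/h$. Only $O(q^2)$ of the pairs are not separated, and they contribute $O(q^2/(T^2h))$ for each $j$. By Lemma B.1(ii), the separated pairs contribute $O(q/(T\sqrt h))=O(qT^{-13/16})$ in $L^2$ for each $j$. After multiplication by $\sqrt J$, both orders are $o(T^{-1/2})$. This proves the representation. Normality follows as in Theorem 4.2(ii). ∎

**Proof of Proposition 5.1.** We have $f_j=\Lambda_j=1+\mu\omega_j$ and $w_j=(\mu+\omega_j)/(1+\mu\omega_j)$, with $|\omega_j|\le1/2$. Assumptions 1–3 follow.

*The optimal weights.* Put $\varepsilon_j=r-w_j(X_j)$ and

$$l_j=\int_0^1\frac{1-\omega_j^2}{1+\mu\omega_j}\,dx=1-\int\omega_j^2+\mu\int\omega_j^3+O(\mu^2),\qquad d_j=l_j(1-l_j).$$

Then $\mathsf E\varepsilon_j=0$ and $\mathsf E\varepsilon_j^2=\mathsf E(\varepsilon_jr)=(1-\mu^2)l_j$. As $r$ takes two values, $\mathsf E[\varepsilon_j\mid r]=l_j(r-\mu)$. Conditional independence gives

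$$\Omega=\mathsf E\,\varepsilon\varepsilon^\top=(1-\mu^2)\{\operatorname{diag}(d_j)+ll^\top\}.$$

The vector $\mathbf a_0$ minimises $\mathbf a^\top\Omega\mathbf a$ subject to $\mathbf 1^\top\mathbf a=1$. Let $\pi_j=d_j^{-1}/\sum_id_i^{-1}$, $\bar l=\sum_j\pi_jl_j$ and $Q=\sum_j(l_j-\bar l)^2/d_j$. Then

$$a_{0j}=\pi_j-\frac{\bar l\,(l_j-\bar l)}{(1+Q)\,d_j}. \tag{B.12}$$

Indeed, this vector sums to one and has $l^\top\mathbf a_0=\bar l/(1+Q)$, so $\Omega\mathbf a_0$ is proportional to $\mathbf 1$.

Put $y_j=l_j-15/16$. Up to $O(\mu^2)$, the values of $y_j$ in the four groups are $-1/16$, $3\mu/256$, $-3\mu/256$ and $0$. Since $k|\mu|+J\mu^2\le C$, we get

$$c\le d_j\le C,\qquad |\bar l-15/16|\le C/J,\qquad \sum_j|l_j-\bar l|\le C. \tag{B.13}$$

Thus $\|\mathbf a_0\|_1\le C$. The weights $a_{01}=a_{02}=a_{03}$ stay above a positive constant, and the others tend to zero uniformly.

Let $s_i=\sum_jy_j^i/d_j$ for $i=0,1,2$. Then $\bar l=15/16+s_1/s_0$ and $Q=s_2-s_1^2/s_0$, with $s_0\asymp J$ and $s_1=O(1)$. Now move from $\mu=0$ to $\mu=\tau/\sqrt T$. The terms linear in $\mu$ cancel between the second and third groups, so $s_0$ and $s_1$ change by $O(J\mu^2)$. For a constant $c_2>0$, the sum $s_2$ changes by

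$$c_2k\mu^2+O(\mu^2+k|\mu|^3+J\mu^4)=c_2k\mu^2+O(1/T).$$

It follows that $\pi_1$, $l_1$, $d_1$, $\bar l$ and $s_1^2/s_0$ change by $O(1/T)$, while $Q$ changes by $c_2k\tau^2/T+O(1/T)$. At $\mu=0$, the quantity $Q$ has a finite limit and $l_1-\bar l\to-1/16$. Substitution in (B.12) gives (5.1).

*Assumption 6.* Let $v\perp\mathbf 1$ and $\tilde w_j=w_j(X_j)-\mathsf E[w_j(X_j)\mid r]$. Then $v^\top Y=-r\,v^\top\varepsilon$ and

$$v^\top\varepsilon=(l^\top v)(r-\mu)-\sum_jv_j\tilde w_j.$$

By (B.13), $|l^\top v|\le C\|v\|$. Hence $v^\top Hv=v^\top\Omega v\asymp\|v\|^2$. Given $r$, the $\tilde w_j$ are independent, centred and bounded, so $\mathsf E(v^\top Y)^4\le C\|v\|^4$.

*Assumption 7.* The observations are independent, so $v^\top\Sigma v=\mathsf{Var}(v^\top\zeta)$. The first part of $v^\top\zeta$ is

$$\Big\{\sum_jv_jw_j(X_j)\Big\}\Big\{r-\sum_ja_{0j}w_j(X_j)\Big\}.$$

Every other summand depends only on $r$ and a single $X_j$. Given $r$, the second-order Hoeffding component of $v^\top\zeta$ is therefore $-\sum_{i<j}(v_ia_{0j}+v_ja_{0i})\tilde w_i\tilde w_j$. The conditional variances of the $\tilde w_j$ are bounded below, so

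$$\begin{aligned}
\mathsf{Var}(v^\top\zeta)&\ge c\sum_{i<j}(v_ia_{0j}+v_ja_{0i})^2\\
&=c\Big\{\|v\|^2\|\mathbf a_0\|^2+(v^\top\mathbf a_0)^2-2\sum_jv_j^2a_{0j}^2\Big\}\ \ge\ c\,a_{01}^2\|v\|^2.
\end{aligned}$$

The last step uses $\|\mathbf a_0\|^2\ge3a_{01}^2$ and $\max_ja_{0j}^2=a_{01}^2$. This proves Assumption 7, and (B.10) gives $\Delta_{11}\ge c$.

*The upper bound on $\Delta_{11}$.* Take $v=\Theta\mathbf e_1$. Then $\|v\|\le C$, and $\Omega v-\mathbf e_1$ is proportional to $\mathbf 1$. For some scalar $\kappa$,

$$d_jv_j=\mathrm I\{j=1\}/(1-\mu^2)-(l_j-\bar l)\,l^\top v+\kappa.$$

The constraint $\sum_jv_j=0$ and (B.13) give $|\kappa|\le C/J$, and hence $\|v\|_1\le C$. Thus $\Delta_{11}=\mathsf{Var}(v^\top\zeta)\le C$.

*The set $\mathcal N_T$.* Put $\psi=(w_j(x_j))_{j\le J}$. Since $v^\top Hv\le C\|v\|^2$ on $\mathbf 1^\perp$, the first sum in $F_{\mathbf x}$ has variance at least

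$$c\,\psi^\top\Theta\psi\ge c\min_y\sum_j(\psi_j-y)^2\ge c\sum_{i\le J/2}(\psi_{2i}-\psi_{2i-1})^2.$$

By the law of large numbers given $r$, this exceeds $cJ$ with $P_X$-probability tending to one. The second sum in $F_{\mathbf x}$ has variance at most $C/h=o(J)$. Since $\sigma^2(\mathbf x)=\mathsf{Var}(F_{\mathbf x})$, the last claim follows. ∎

**Proof of Theorem 4.5.** Take Example 5.1 with $k=\lfloor c_1\sqrt T/3\rfloor$. Proposition 5.1 gives (i). It also gives $\sqrt T\{a_{01}(\tau)-a_{01}(0)\}\to\gamma\tau^2$ for some $\gamma\ne0$.

Suppose that an estimator has the limits in (ii), and put $U_T=\sqrt T\{\check a_1-a_{01}(0)\}$. For integers $m\ge1$ and $z\in\mathbb C$, define

$$\varphi_{T,m}(z)=\mathsf E_{\tau=0}\Big[e^{imU_T}\prod_{t=1}^T\big(1+zr_t/\sqrt T\big)\Big].$$

The law of $\mathbf X$ given $r$ does not depend on $\tau$. At $z=\tau$ the product is therefore the likelihood ratio, and $\varphi_{T,m}(\tau)=\mathsf E_\tau e^{imU_T}$. Each $\varphi_{T,m}$ is a polynomial. Locally uniformly in $z$,

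$$|\varphi_{T,m}(z)|\le\big(\mathsf E_{\tau=0}|1+zr/\sqrt T|\big)^T\to e^{(\operatorname{Im}z)^2/2}.$$

By Montel's theorem and a diagonal argument, we may pass to a subsequence along which two things hold. Each $\varphi_{T,m}$ converges to an entire function $\varphi_m$ with

$$|\varphi_m(z)|\le e^{(\operatorname{Im}z)^2/2}, \tag{B.14}$$

and $\sigma_{T,\tau}^2\to v(\tau)<\infty$ for every rational $\tau\in[-1,1]$. At those points,

$$\varphi_m(\tau)=\exp\{im\gamma\tau^2-m^2v(\tau)/2\}.$$

Put $f(z)=\varphi_1(z)e^{-i\gamma z^2}$. By the identity theorem, $f(z)^{m^2}=\varphi_m(z)e^{-im\gamma z^2}$ on all of $\mathbb C$. Take moduli and $m^2$-th roots, use (B.14), and let $m\to\infty$. This gives $|f|\le1$. By Liouville's theorem, $f$ is the constant $e^{-v(0)/2}>0$. For real $x$ it follows that

$$|\varphi_1(x+i)|=e^{-v(0)/2}\,e^{-2\gamma x}.$$

This is unbounded in $x$, which contradicts (B.14). ∎
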